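# Dropout Beyond Initialization: The Critical Weight Displacement in Wide Networks at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout gives a random network at the edge of chaos a finite correlation length $\xi$. We determine how far the weights must move to remove it. We study MLPs with normalized layers and small dropout probability $p$, taking the width $N$ to infinity at a fixed but arbitrary depth and clipping unbounded activations at a diverging level $o(\sqrt N)$. The critical Frobenius displacement per layer is of order $\sqrt p/\xi$, which is $p$ for smooth activations and $p^{5/6}$ for kinked ones. Below a small multiple of this scale, every choice of weights forgets the difference between two given inputs at a rate at least of order $1/\xi$. At a large multiple, explicit rank-one updates keep a pair of random inputs distinguishable at every depth. With total displacement $R$ and enough depth, the largest number of layers that can distinguish such a pair is of order $\xi+R^2\xi^2/p$.

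## 1 Introduction

Independent dropout masks limit the depth over which a random network can tell its inputs apart (Schoenholz et al., 2017). Training, however, changes the weights. If we may move them in the most favourable direction, how far must we go before the limit disappears?

Fernandez Sarmiento (2026) showed that at initialization the correlation length scales as $p^{-1/2}$ for smooth activations and $p^{-1/3}$ for kinked ones, and used these laws to argue for concentrating dropout in a few layers. That paper also finds that training moves correlations away from the mean-field prediction, and it lists the restriction to initialization as its first limitation. We find, up to constants, the size of the neighbourhood in which its propagation bound survives.

Since the signal loses a fraction of order $1/\xi$ per layer, one might expect that each matrix must change by about $1/\xi$. In the wide, normalized networks of Sec. 2, the answer is smaller by a factor $\sqrt p$. Our lower bound allows any dependence of the displacement on the initial weights, so it covers every training algorithm. Its radius does not shrink with depth. A construction for one pair of inputs matches it in both universality classes.

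The lower bound uses dropout itself as a tool. The masks inject noise of variance $p$, in which a displacement of size $\epsilon$ can be hidden at a relative-entropy cost of order $\epsilon^2/p$ per neuron. Cancelling the decay is a large deviation with cost of order $1/\xi^2$. The two costs balance at $\epsilon\asymp\sqrt p/\xi$.

Our analysis builds on mean-field signal propagation (Poole et al., 2016; Hayou et al., 2019). Allen-Zhu et al. (2019) control deep ReLU networks under arbitrary perturbations, without dropout and at radii that shrink polynomially with depth. Yang and Hu (2021) and Bordelon and Pehlevan (2022) describe kernels along gradient descent. Large deviations of layerwise kernels appear in Li and Saad (2020) and, for Bayesian posteriors, in Fischer et al. (2024). Matzberger and Prochno (2026) study input recovery from noisy outputs of random ReLU networks at initialization. We borrow the Gaussian replacement of masks from Wang and Manning (2013), and the device of hiding a displacement in noise from PAC-Bayes analysis (Langford and Caruana, 2001). We know of no earlier determination of the displacement needed to overcome dropout.

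## 2 Mean-Field Theory Background

For vectors in $\mathbb R^N$ write $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and $|a|^2=\langle a,a\rangle$. The initial matrices $W^1,\dots,W^L$ have independent $\mathcal N(0,1/N)$ entries. A *pass* on the input $x$ draws fresh masks $d^\ell$ with independent Bernoulli$(\rho)$ entries, where $\rho=1-p$, and computes

$$
y^0=\frac{d^0\odot x}{|d^0\odot x|},\qquad z^\ell=(W^\ell+\Delta^\ell)y^{\ell-1},\qquad y^\ell=\frac{d^\ell\odot\phi(z^\ell)}{|d^\ell\odot\phi(z^\ell)|}.
$$

The *displacement* $\Delta$ may be any measurable function of all the initial weights, the inputs and auxiliary randomness. It may not depend on the masks used to evaluate the network.

We clip the values of $\phi$ to $[-K_N,K_N]$, for any sequence $K_N\to\infty$ with $K_N=o(\sqrt N)$. This only prevents a single neuron from carrying a fixed fraction of a layer's energy, and it has no effect on bounded activations. The inputs $x,x'$ are independent of $W$, have $|x|=|x'|=1$, and have entries in $[-K_N,K_N]$.

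With expectations over a standard Gaussian, we assume $\mathbb E\phi^2=\mathbb E\phi'^2=1$, which is the edge-of-chaos condition, and $\mathbb E\phi'\neq0$. There are two classes.

- **Smooth** ($\tau=1$): $\phi$ is not affine and has three bounded continuous derivatives. An example is $\tanh$ after a suitable vertical shift and scaling.
- **Kinked** ($\tau=1/2$): $\phi$ is continuous, and is $C^2$ with bounded $\phi',\phi''$ outside a finite nonempty set on which $\phi'$ jumps. An example is $\sqrt2\,\mathrm{ReLU}$. Clipping aside, the $y^\ell$ are then the directions of the activations in an ordinary bias-free network with He initialization.

Let $F(c)=\mathbb E\phi(G)\phi(G')$ for standard Gaussians of correlation $c$. The Hermite expansion gives $F(c)=\sum_k F_kc^k$ with $F_k\ge0$, $\sum F_k=\sum kF_k=1$ and $F_0,F_1>0$. Hence

$$
F_1m\le 1-F(1-m)\le m\qquad(0\le m\le2). \tag{1}
$$

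Also $F'(c)=\mathbb E\phi'(G)\phi'(G')=1-\frac12\mathbb E(\phi'(G)-\phi'(G'))^2$. In the kinked case the last term is dominated by pairs that straddle a kink. As in Fernandez Sarmiento (2026), there is therefore a $\kappa>0$ such that, as $m\to0$,

$$
F'(1-m)=1-(1+\tau)(\kappa+o(1))m^\tau,\qquad F(1-m)=1-m+(\kappa+o(1))m^{1+\tau}. \tag{2}
$$

For independent passes on $x$ and $x'$, define the decorrelation $m_\ell(x,x')=1-\langle y^\ell(x),y^\ell(x')\rangle$. Thus $m_\ell(x,x)$ measures mask noise alone. When $\Delta=0$ and $N\to\infty$, both quantities follow the map

$$
M(m)=1-\rho F(1-m).
$$

It is increasing and concave on $[0,1]$, with $M(0)=p$ and fixed point $m^*\sim(p/\kappa)^{1/(1+\tau)}$. We put

$$
\xi=m^*/p\asymp p^{-\nu},\qquad \nu=\tau/(1+\tau).
$$

The usual correlation length $-1/\log M'(m^*)$ is asymptotic to $\xi/(1+\tau)$. At initialization it is the decay length of the *signal*

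$$
S_\ell=\big|\mathbb E_{\rm masks}\,y^\ell(x)-\mathbb E_{\rm masks}\,y^\ell(x')\big|^2 .
$$

We say that layer $\ell$ *resolves* the inputs if $m_\ell(x,x')\ge2m_\ell(x,x)$.

Throughout, $c,C>0$ depend only on $\phi$, and $p$ is below a constant depending only on $\phi$. "With high probability" means with probability tending to one as $N\to\infty$, with the other parameters fixed.

## 3 Critical Displacement under Dropout

### 3.1 Activation Regularity and the Displacement Exponent

**Theorem 1 (lower bound).** *Suppose $\|\Delta^\ell\|_F\le c\sqrt p/\xi$ for every $\ell$. Then for every depth $L$, with high probability,*

$$
S_L\le Cp^{-2}e^{-cL/\xi}.
$$

**Theorem 2 (construction).** *Let $x,x'$ be independent and uniform on $\{\pm1\}^N$. For every $L$ there is a displacement with $\operatorname{rank}\Delta^\ell\le1$ and $\|\Delta^\ell\|_F\le C\sqrt p/\xi$ such that, with high probability, every layer resolves the inputs and has $S_\ell\ge m^*$.*

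Inside the smaller radius, no choice of weights improves the correlation length by more than a constant factor. At the larger radius, some choice makes it infinite.

| Universality class | $\xi$ | Critical displacement $\sqrt p/\xi$ | Squared displacement per resolved layer |
|---|---|---|---|
| Smooth | $p^{-1/2}$ | $p$ | $p^2$ |
| Kinked | $p^{-1/3}$ | $p^{5/6}$ | $p^{5/3}$ |

The updates in Theorem 2 are too small to amplify the signal directly, and they push both inputs almost identically. Over about $\xi$ layers, this common push changes the slopes $\phi'$ that the signal meets. The new slopes turn the signal toward a direction that the later random matrices already amplify.

### 3.2 Total Displacement and Dropout Scheduling

A network could instead spend its displacement unevenly, with large changes in a few layers. This does not lower the cost per resolved layer.

**Theorem 3.** *Fix $R>0$ and $L$. If $\sum_\ell\|\Delta^\ell\|_F^2\le R^2$, then with high probability at most*

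$$
C\big(\xi+R^2\xi^2/p\big)
$$

*layers resolve the inputs. For the inputs of Theorem 2, some such displacement resolves them in at least $\min\{L,\,c(\xi+R^2\xi^2/p)\}$ layers, with high probability.*

For those inputs, compare uniform dropout $\bar p$ with a front-loaded step of the same mean. The step uses a small rate $p_{\max}$ on the first $L\bar p/p_{\max}$ layers. Take $L$ large.

Under uniform dropout, resolving every layer costs $R^2\asymp L\bar p^{\,1+2\nu}$. Applying Theorem 3 to the masked block shows that the step requires $R^2\ge cL\bar p\,p_{\max}^{2\nu}$. Concentration lengthens propagation at initialization, but it multiplies the squared displacement needed to resolve every layer by at least $c(p_{\max}/\bar p)^{2\nu}$.

## 4 Conclusions

The propagation bound derived at initialization holds for every network within a displacement of order $p^{1/2+\nu}$ per layer, and this order cannot be enlarged. Activation regularity therefore sets a further critical exponent, equal to $1$ in the smooth class and $5/6$ in the kinked class.

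## 5 Limitations

We take the width to infinity first and do not identify sharp constants. Layer normalization replaces the variance fixed point of the unnormalized theory, and for unbounded activations the lower bounds use clipping. The construction treats one pair of inputs, and we do not show that gradient descent finds it. The results concern propagation and make no prediction about test error.

## References

- Allen-Zhu, Z., Li, Y., and Song, Z. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- Bordelon, B. and Pehlevan, C. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.
- Diaconis, P. and Freedman, D. Asymptotics of graphical projection pursuit. Annals of Statistics, 1984.
- Fernandez Sarmiento, L. Dropout universality: Scaling laws and optimal scheduling at the edge-of-chaos. arXiv:2605.21648, 2026.
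- Fischer, K. et al. Critical feature learning in deep neural networks. arXiv:2405.10761, 2024.
- Hayou, S., Doucet, A., and Rousseau, J. On the impact of the activation function on deep neural networks training. ICML, 2019.
- Langford, J. and Caruana, R. (Not) bounding the true error. NeurIPS, 2001.
- Li, B. and Saad, D. Large deviation analysis of function sensitivity in random deep neural networks. J. Phys. A, 2020.
- Matzberger, S. and Prochno, J. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
- Poole, B. et al. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- Schoenholz, S., Gilmer, J., Ganguli, S., and Sohl-Dickstein, J. Deep information propagation. ICLR, 2017.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, S. and Manning, C. Fast dropout training. ICML, 2013.
- Yang, G. Tensor programs III: Neural matrix laws. arXiv:2009.10685, 2020.
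- Yang, G. and Hu, E. Feature learning in infinite-width neural networks. ICML, 2021.

## A Replacing Masks by Gaussian Noise

We repeatedly use that $\|W^\ell\|_{\rm op}\le3$ with high probability. In Apps. A–C, $o(1)$ refers to $N\to\infty$, in probability where appropriate.

### A.1 The Gaussian Twin

Let $Z_\circ$ be a standard Gaussian vector, with expectation $\mathbb E_\circ$. For vector-valued functions of $Z_\circ$ put

$$
(f,g)=\mathbb E_\circ\langle f,g\rangle,\qquad \|f\|^2=(f,f),\qquad f^\perp=f-\mathbb E_\circ f .
$$

Define

$$
\Psi(\mu,\omega)=\sqrt\rho\,\frac{\mathbb E_\circ f}{\|f\|},\qquad f=\phi(\mu+\sqrt\omega Z_\circ).
$$

Then $|\Psi|^2\le\rho$. If $|\mu|\le K$, at least half the coordinates of $\mu$ have size at most $\sqrt2K$. By compactness,

$$
\|f\|\ge n_{\min}(p,K)>0\qquad\text{for } p/2\le\omega\le1. \tag{3}
$$

The *twin* of the network starts from $\tilde y^0=\sqrt\rho\,x$ and uses independent standard Gaussian vectors $Z^\ell$:

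$$
\tilde y^\ell=\Psi\big((W^\ell+\Delta^\ell)\tilde y^{\ell-1}+\sqrt{p/2}\,Z^\ell,\ \omega_{\ell-1}\big),\qquad \omega_\ell=1-\tfrac p2-|\tilde y^\ell|^2\ge\tfrac p2. \tag{4}
$$

In a twin layer, $z$ denotes the whole argument of $\phi$, including the $Z_\circ$ term. We write $f=\phi(z)$ and $n_\ell=\|f\|$. When $\Delta=0$, the coordinates of $z$ are independent standard Gaussians given the earlier layers.

**Lemma 4.** *Suppose the norms $\|\Delta^\ell\|_F$ are bounded independently of $N$. Define $\bar y^0=\sqrt\rho\,x$ and $\bar y^\ell=\Psi((W^\ell+\Delta^\ell)\bar y^{\ell-1},1-|\bar y^{\ell-1}|^2)$. If $y^\ell$ denotes either the network or its twin, then*

$$
\sup_{|g|\le1}\mathbb E_{\rm noise}\langle g,y^\ell-\bar y^\ell\rangle^2=o(1). \tag{5}
$$

*In particular, both processes have mean $\bar y^\ell+o(1)$. In both, independent runs on $x$ and $x'$ have inner product $\langle\bar y^\ell(x),\bar y^\ell(x')\rangle+o(1)$.*

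This is a uniform version of the Gaussian projection phenomenon of Diaconis and Freedman (1984).

*Proof.* For any fixed matrix $A$ and random vector $w$, the singular value decomposition gives

$$
\mathbb E|Aw|^2\le\|A\|_F^2\sup_{|g|\le1}\mathbb E\langle g,w\rangle^2. \tag{6}
$$

Let $R$ bound the displacements. In all three recursions, first replace the $\Delta^\ell$ term by a fixed vector $e^\ell$ with $|e^\ell|\le R$. Also replace each normalizing denominator by its maximum with $\frac12n_{\min}(p,3+R)$, where we take $n_{\min}\le1$. On the event $\max_\ell\|W^\ell\|_{\rm op}\le3$, the recursions are then Lipschitz in the state and in $e$, uniformly in $N$ and in the noise.

We show by induction that (5) holds uniformly in $e$, and that the floor on the denominator is used with uniformly vanishing probability. At the input this is Chebyshev's inequality.

Condition on $W^1,\dots,W^{\ell-1}$. Put $w=y^{\ell-1}-\bar y^{\ell-1}$, and let $\delta_N=o(1)$ be the supremum over $e$ of (5) at layer $\ell-1$. The next preactivation is

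$$
z=\mu+W^\ell w+\sigma Z,\qquad \mu=W^\ell\bar y^{\ell-1}+e^\ell .
$$

Here $Z$ is a fresh standard Gaussian vector, $\sigma=0$ for the network, and $\sigma^2=1-|y^{\ell-1}|^2$ for the twin. In both cases the induction hypothesis gives $|w|^2+\sigma^2=\bar\sigma^2+o(1)$, where $\bar\sigma^2=1-|\bar y^{\ell-1}|^2$.

For the moment, treat $\mu$ as a fixed vector with $|\mu|\le3+R$. Let $h(z)$ be $\langle g,\phi(z)\rangle$ or $|\phi(z)|$, and set

$$
\Phi(W^\ell)=\mathbb E_{\rm noise}\big|h(z)-\mathbb E\,h(\mu+\bar\sigma Z)\big| .
$$

Given $w$, the vector $W^\ell w+\sigma Z$ has independent $\mathcal N(0,|w|^2+\sigma^2)$ entries. Since $h$ is $C/\sqrt N$-Lipschitz in the Euclidean norm, $\mathbb E\Phi=o(1)$ uniformly. By (6), $\Phi$ is $C\sqrt{\delta_N}$-Lipschitz in the Frobenius norm. Gaussian concentration gives

$$
\mathbb P(\Phi>\mathbb E\Phi+t)\le e^{-cNt^2/\delta_N}.
$$

A $t$-net of the parameters $(e,\mu,g)$ has $e^{O(N)}$ points, and $\Phi$ is Lipschitz in these parameters when $\|W^\ell\|_{\rm op}\le3$. Since $\delta_N\to0$, a union bound gives $\sup_{e,\mu,g}\Phi=o(1)$. We may now substitute the actual $\mu$.

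For the twin, averaging over $Z_\circ$ completes the step, because $\|f\|=\mathbb E_\circ|f|+O(N^{-1/2})$. For the network, condition on $f=\phi(z)$. The variables $\langle g,d\odot f\rangle$ and $|d\odot f|^2$ have means $\rho\langle g,f\rangle$ and $\rho|f|^2$, and variances $O(K_N^2/N)$. After normalization this gives the same limit, $\langle g,\bar y^\ell\rangle$. By (3), both limiting denominators exceed the floor.

Finally take $e^\ell=\Delta^\ell\bar y^{\ell-1}$, which uniformity permits. By (6), $\mathbb E_{\rm noise}|\Delta^\ell w|^2=o(1)$. The Lipschitz property then shows, layer by layer, that the original recursions differ from these by $o(1)$. ∎

### A.2 Change of Measure

**Lemma 5.** *Under $Q$, let $Z^1,Z^2,\dots$ be finitely many independent standard Gaussian vectors, independent of $(W,\Delta)$. Under $P$, shift each $Z^j$ by a vector $s^j$ determined by $(W,\Delta)$ and the earlier shifted vectors, where $\sum_j|s^j|^2\le B$. Then $P(E)^2\le e^{NB}Q(E)$ for every event $E$.*

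*Proof.* The likelihood ratio is $\exp\big(N\sum_j(\langle s^j,Z^j\rangle-\frac12|s^j|^2)\big)$. Its square is at most $e^{NB}$ times the likelihood ratio for the shifts $2s^j$, which has mean one. Apply Cauchy–Schwarz. ∎

The twin with displacement $\Delta$ is exactly the undisplaced twin with $Z^\ell$ shifted by $\sqrt{2/p}\,\Delta^\ell\tilde y^{\ell-1}$. Layer $\ell$ thus contributes at most $2\|\Delta^\ell\|_F^2/p$ to $B$. We write $Q$ for the undisplaced law.

We also use Bernstein's inequality (Vershynin, 2018, Ch. 2). For $t\le1$, an average of $N$ i.i.d. variables of subexponential norm at most $K$ deviates from its mean by more than $tK$ with probability at most $2e^{-cNt^2}$. Products of two subgaussian variables are subexponential, and $\mathbb E_\circ$ does not increase either norm.

Clipping changes the sequence $(F_k)$ by $o(1)$ in $\ell^1$. It therefore adds only $o(1)$ to the normalized deviations below.

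## B Proof of Theorem 1

### B.1 Contraction in One Layer

We measure a tangent vector $u$ at a twin state $\tilde y$ by a variant of the hyperbolic norm on the ball:

$$
D(u)^2=\frac{|u|^2}{\omega}+\frac{4\zeta^2}{\omega^2},\qquad\zeta=\langle\tilde y,u\rangle .
$$

Differentiating (4) gives $\dot z=(W+\Delta)u-\zeta Z_\circ/\sqrt\omega$. To apply Lemma 5 to the tangent as well, we add a fresh standard Gaussian vector $V$:

$$
\dot z=(W+\Delta)u-\zeta Z_\circ/\sqrt\omega+\sqrt p\,|u|\,V. \tag{7}
$$

Put $\dot f=\phi'(z)\odot\dot z$ and $\dot g=\dot f/n-f\,(f,\dot f)/n^3$. A superscript $+$ denotes the next layer. Since $(f,\dot g)=0$,

$$
u^+=\sqrt\rho\,\mathbb E_\circ\dot g,\qquad \omega^+=\frac p2+\frac{\rho\|f^\perp\|^2}{n^2},\qquad \zeta^+=-\frac\rho n(f^\perp,\dot g). \tag{8}
$$

By linearity, averaging this noisy tangent over all the vectors $V$ recovers the exact tangent. Since $\|\dot g\|\le C\|\dot z\|/n$ and $|\zeta^+|\le\sqrt{\omega^+}\|\dot g\|$, we always have

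$$
D^+\le\frac{C\|\dot z\|}{n\sqrt p}. \tag{9}
$$

Call a layer *regular* if $n\ge\frac12$, $\|W\|_{\rm op}\le3$ and $|V|\le2$. Let $X=\log(D^+/D)$ for a regular layer with $u\ne0$, and let $X=-\infty$ otherwise.

**Lemma 6.** *There is $\lambda=c_1/\xi$, with $c_1>0$ depending only on $\phi$, such that $\mathbb E_Q[e^{\lambda NX}\mid\text{earlier layers}]\le e^{-2\lambda^2N}$ for large $N$.*

*Proof.* Under $Q$ the neurons are conditionally i.i.d. The coordinates of $f$, $f^\perp$ and $\dot f$ have subgaussian norms at most $C$, $C\sqrt\omega$ and $C\sqrt\omega D$, respectively. With $F$ and its derivatives evaluated at $1-\omega$, we obtain the following averages.

| Average | Mean | Subexponential scale |
|---|---|---|
| $n^2$ | $1$ | $1$ |
| $(f,\dot f)$ | $0$ | $\sqrt\omega D$ |
| $(f^\perp,f^\perp)$ | $1-F$ | $\omega$ |
| $(f^\perp,\dot f)$ | $-\zeta F'$ | $\omega D$ |
| $\langle\mathbb E_\circ\dot f,\mathbb E_\circ\dot f\rangle$ | $(1+p)F'\langle u,u\rangle+F''\zeta^2$ | $\omega D^2$ |

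The second and fourth means follow by differentiating the first and third, using $\dot\omega=-2\zeta$. The last is the mixed derivative of $F(\langle\tilde y_1,\tilde y_2\rangle+p/2)$ in the direction $u$, plus the contribution of $V$.

Let $\eta$ be the largest of the five deviations, each divided by its scale. Bernstein's inequality gives $Q(\eta>t+o(1))\le Ce^{-cNt^2}$ for $t\le1$.

Put $\Omega=p/2+\rho(1-F)$ and $\theta=\rho\omega F'/\Omega$. By (1), $c\omega\le\Omega\le2\omega$. If $\eta$ is below a small constant $t_0$, then (8) gives

$$
\omega^+=\Omega(1+O(\eta)),\qquad \zeta^+=\rho F'\zeta+O(\eta\omega D),
$$

and hence

$$
(D^+)^2\le\theta\frac{|u|^2}\omega+\Big(\frac{\rho\omega^2F''}\Omega+4\theta^2\Big)\frac{\zeta^2}{\omega^2}+C(\eta+p)D^2 .
$$

Taylor's formula gives

$$
(1-\theta)\Omega=\frac p2+\rho\int_{1-\omega}^1(1-t)F''(t)\,dt .
$$

The integral is at least $\omega^2F''(1-\omega)/2$, because $F''$ increases on $[0,1)$. The coefficient of $\zeta^2/\omega^2$ is therefore at most $2(1-\theta)+4\theta=4\cdot\frac{1+\theta}2$.

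By (2), the integral is also at least $c\omega^{1+\tau}$. Thus

$$
1-\theta\ge c\,(p/\omega+\omega^\tau)\ge c/\xi .
$$

Since $p\xi\to0$ as $p\to0$, we conclude that $X\le-c/\xi+C\eta$ on $\{\eta\le t_0\}$. In all cases, (9) gives $X\le\log(C/\sqrt p)$. Integrating the tail bound,

$$
\mathbb E_Qe^{\lambda NX}\le e^{-c\lambda N/\xi+C\lambda^2N+o(N)}+Ce^{-ct_0^2N}(C/\sqrt p)^{\lambda N}.
$$

Choose $c_1$ small, and then $p$ small, using $\lambda\log(1/p)\to0$. ∎

### B.2 Contraction in the Displaced Twin

Call $\Delta$ *admissible* if $\|\Delta^\ell\|_F\le\epsilon:=\lambda\sqrt p/4$ for all $\ell$. Let $H_\ell$ be the following assertion.

> For every admissible $\Delta$ and every fixed initial state on the segment from $\sqrt\rho\,x$ to $\sqrt\rho\,x'$, we have $n_1,\dots,n_\ell\ge\frac12$ with high probability.

For each $k\ge0$, consider a family of twins indexed by $t\in[0,1]$, all driven by the same noises.

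- For $k=0$, the initial state moves along the segment and the displacement is $\Delta$.
- For $k\ge1$, the initial state is a fixed point of the segment and the displacement is $(0,\dots,0,t\Delta^k,\Delta^{k+1},\dots)$.

We claim that if $H_\ell$ holds and $k<\ell$, then

$$
\int_0^1D(\partial_t\tilde y^\ell)\,dt\le C_ke^{-\lambda(\ell-k)}+o(1), \tag{10}
$$

where $C_0=C/p$ and $C_k=C$ for $k\ge1$.

Fix $t$. For $k=0$, the initial tangent has $D\le C/p$. For $k\ge1$, start the noisy tangent at layer $k$ with

$$
\dot z=\Delta^k\tilde y^{k-1}+\sqrt p\,V^k .
$$

By (9) and $H_\ell$, it has $D\le C$ with high probability. In both cases, continue by (7).

Every appearance of $\Delta$ is now a shift of some $Z^j$ or $V^j$. Their total squared size is

$$
B\le3(\ell-k+1)\epsilon^2/p\le\tfrac12\lambda^2(\ell-k).
$$

Lemma 6 and Markov's inequality give

$$
Q\Big(\sum_{j=k+1}^\ell X_j>-\lambda(\ell-k)\Big)\le e^{-\lambda^2N(\ell-k)} .
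$$

By Lemma 5, this event also has vanishing probability in the displaced twin. Its layers are regular with high probability by $H_\ell$. The noisy tangent therefore satisfies $D\le C_ke^{-\lambda(\ell-k)}$ with high probability.

On the event that all $\|W^j\|_{\rm op}\le3$ and $|Z^j|\le2$, (3) and (9) bound the second moment of $D$ over the vectors $V$, uniformly in $N$ and $t$. We may thus average over $V$, using that $D$ is a norm, and then integrate over $t$. This proves (10).

### B.3 No Layer Collapses

We prove $H_\ell$ by induction, starting from the empty assertion $H_0$. Let $T_1=\lceil2\lambda^{-1}\log\xi\rceil$.

First keep the displacement only in the last $T_1$ of the layers $1,\dots,\ell$. The shifts then have $B\le2T_1\epsilon^2/p$, which tends to zero with $p$. Bernstein's inequality gives $Q(n_\ell<\frac34)\le2e^{-cN}$. By Lemma 5, $n_\ell\ge\frac34$ with high probability.

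Now restore the layers $k\le\ell-T_1$ one at a time, latest first, along the families of App. B.2. We have $|\partial_tn_\ell|\le CD(\partial_t\tilde y^{\ell-1})$. By $H_{\ell-1}$ and (10), the total change in $n_\ell$ is at most $C\lambda^{-1}e^{-\lambda T_1}+o(1)$. This is below $\frac14$ for small $p$, which proves $H_\ell$.

Finally apply (10) with $k=0$ and $\ell=L$. Since $|u|\le D(u)$, the twins started from $x$ and $x'$ end within $Cp^{-1}e^{-\lambda L}+o(1)$ of each other. They are bounded, so their means do too. Lemma 4 transfers this to the network and proves Theorem 1. ∎

## C The Upper Bound in Theorem 3

### C.1 Deviations from the Recursion

For two independent passes, on equal or different inputs, define

$$
\eta_\ell=\min\{1,\ |m_\ell/M(m_{\ell-1})-1|\}.
$$

We first show that, with high probability,

$$
\sum_{\ell=1}^L\eta_\ell^2\le CR^2/p. \tag{11}
$$

By Lemma 4 and $M\ge p$, it suffices to treat two twins with independent copies of $Z^\ell$ and $Z_\circ$. They satisfy

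$$
m^+=p+\rho\,\frac{\|f_1-f_2\|^2-(n_1-n_2)^2}{2n_1n_2},
$$

where the subscripts label the twins.

Under $Q$, their preactivations are standard Gaussians of correlation $1-m$. The averages $n_i^2$, $n_1^2-n_2^2$ and $\|f_1-f_2\|^2$ have means $1$, $0$ and $2(1-F(1-m))$. Their subexponential scales are $1$, $\sqrt m$ and $m$. If all normalized deviations are at most $t\le t_0$, then $m^+=M(m)+O(tm)$.

Since $M(m)\ge cm$ by (1), Bernstein's inequality yields

$$
\mathbb E_Q[e^{cN\eta_\ell^2}\mid\text{earlier layers}]\le e^{o(N)} .
$$

Thus $Q(\sum\eta_\ell^2>t)\le e^{-cNt+o(N)}$ for every $t>0$. Lemma 5 with $B=4R^2/p$ proves (11).

### C.2 Counting Layers

Every orbit of $M$ in $[0,1]$ is within $10\%$ of $m^*$ after $C\xi$ steps. Indeed, (2) gives $M(m)\le m-cm^{1+\tau}$ for $m\ge Cm^*$, so the orbit enters $[0,Cm^*]$ in $O((m^*)^{-\tau})=O(\xi)$ steps. Concavity and $M(0)=p$ then give $|M(m)-m^*|\le(1-1/\xi)|m-m^*|$.

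Divide the layers into windows of length $T_2=\lceil C'\xi\rceil$, with $C'$ large. Call a window *quiet* if its $\eta_\ell$ sum to at most $\delta=\min\{1/40,F_0/4\}$.

Consider two consecutive quiet windows. The Hermite expansion gives $M(m)\le(1-F_0/2)\max\{1,m\}$, so $m_\ell$ enters $(0,1]$ within $C$ layers and stays there. On this interval, concavity makes $\log M$ a 1-Lipschitz function of $\log m$. Hence $\log m_\ell$ stays within $4\delta$ of the logarithm of an exact orbit. Throughout the second window,

$$
\tfrac23m^*<m_\ell<\tfrac43m^*. \tag{12}
$$

By Cauchy–Schwarz, a window that is not quiet contributes at least $\delta^2/T_2$ to (11). So (12) fails in at most $T_2+CT_2^2R^2/p$ layers. A layer at which (12) holds for both $(x,x')$ and $(x,x)$ does not resolve the inputs. ∎

## D The Construction

Here we first take $N\to\infty$, and $o(1)$ refers to the subsequent limit $p\to0$. Write $m$ and $v$ for the limiting values of $m_\ell(x,x')$ and $m_\ell(x,x)$.

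Let $\delta\in(0,1)$ be a constant, to be fixed in App. D.4, and set

$$
\hat p=\kappa(\delta/8)^{1+\tau},\qquad T=\lceil(\hat p/p)^\nu\rceil,\qquad s=T^{-1/\tau},\qquad\epsilon=\sqrt{s/T^3}.
$$

Then $p\sim\hat ps/T$, $m^*\sim\delta s/8$, $T\asymp\xi$ and $\epsilon\asymp\sqrt p/\xi$.

### D.1 One Block

Suppose the network has been built up to a layer at which

$$
m=(\delta+o(1))s,\qquad v\le2m^*. \tag{13}
$$

Number the next layers $1,\dots,T$. Run two fresh auxiliary passes on $x$ and $x'$ through the part already built, with outputs $y_\star,y_\star'$. Put

$$
r_0=\frac{y_\star+y'_\star}{\sqrt{4-2m}},\qquad h_0=\frac{y_\star-y'_\star}{\sqrt{2m}}.
$$

Propagate these forward through the initial weights:

$$
U_\ell=W^\ell r_{\ell-1},\quad H_\ell=W^\ell h_{\ell-1},\quad r_\ell=\phi(U_\ell),\quad h_\ell=\phi'(U_\ell)H_\ell .
$$

Products of vectors are coordinatewise.

Next choose a function $\psi$ with Gaussian second moment one. In the smooth class, take a positive multiple of $\phi''$. In the kinked class, choose a kink $u_0$ and take a multiple of the indicator of $[u_0-1/T,u_0+1/T]$, with the sign of the jump of $\phi'$. In both classes $|\psi|\le C\sqrt T$.

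Starting from fresh standard Gaussian vectors $A_T,B_T$, propagate backward:

$$
a_\ell=\sqrt{1-1/T}\,\phi'(U_\ell)A_\ell+T^{-1/2}\psi(U_\ell)H_\ell B_\ell,\qquad b_\ell=\phi'(U_\ell)B_\ell,
$$

$$
A_{\ell-1}=(W^\ell)^\top a_\ell,\qquad B_{\ell-1}=(W^\ell)^\top b_\ell .
$$

The displacement is

$$
\Delta^\ell=\epsilon\,a_\ell r_{\ell-1}^\top/N .
$$

### D.2 The Infinite-Width Limit

We use the master theorem of Yang (2020, Theorem 2.10). It concerns finitely many vectors generated from Gaussian vectors by polynomially bounded coordinatewise maps and by products with the matrices $W^\ell$ and their transposes. Coordinate averages of polynomially bounded functions of these vectors converge almost surely to expectations over scalar variables, which are built by the following rules.

- Coordinatewise maps act unchanged.
- A product $Wy$ becomes $G_y+\sum_a a\,\mathbb E[\partial y/\partial G_a^\top]$. The sum runs over the vectors $a$ previously multiplied by $W^\top$, and $G_a^\top$ is the Gaussian part of $W^\top a$. Derivatives are understood through Gaussian integration by parts. The rule for $W^\top$ is symmetric.
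- The $G_y$ belonging to one matrix are centred and jointly Gaussian, with $\mathbb EG_yG_{y'}=\mathbb Eyy'$. Families belonging to different matrices, counting $W$ and $W^\top$ as different, are independent of each other and of the initial vectors.

Masks and inputs are functions of Gaussian vectors. In a pass, we may replace the normalizations and the scalars $\langle r,y\rangle$ by their limits and remove the clipping. The resulting error vanishes as $N\to\infty$, because $\phi$ is Lipschitz and the operator norms and empirical moments are bounded. We define the auxiliary passes with these replacements already made.

By criticality, $(r,h)$ and $(a,b)$ are orthonormal pairs in the limit. The correction terms in the backward pass vanish, since $a,b$ are linear in the independent centred variables $A,B$. Thus $U,H,A,B$ are independent standard Gaussians at each layer, and $\|\Delta^\ell\|_F\to\epsilon$. On the negligible event that this norm exceeds $2\epsilon$, we set $\Delta^\ell=0$.

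For a pass on $x$ entering a layer, define from the previous layer's variables

$$
q=1-\mathbb E yr,\qquad\gamma=\mathbb E yh,\qquad\alpha=\mathbb E yA+\epsilon(1-q),\qquad\beta=\mathbb E yB.
$$

Its preactivation is

$$
z=G+\chi,\qquad\chi=\alpha a+\beta b.
$$

Here $G$ is a standard Gaussian with $\mathbb EGU=1-q$ and $\mathbb EGH=\gamma$, and $(A,B)$ is independent of all the forward Gaussians. The output is $y=d\,\phi(z)/(\sqrt\rho\,n)$, where $n^2=\mathbb E\phi(z)^2$.

A pass on $x'$ has the parameters $(q,-\gamma,\alpha,-\beta)$. This holds at the entrance, and it is preserved by the symmetry $(H,B)\mapsto(-H,-B)$, which fixes $a$ and negates $b$. The same symmetry shows that both inputs have the same value of $v$.

At the entrance,

$$
q=1-\frac{2-v-m}{\sqrt{4-2m}}\le m,\qquad\gamma=\frac{m-v}{\sqrt{2m}},\qquad\alpha=\epsilon(1-q),\qquad\beta=0. \tag{14}
$$

### D.3 The Recursion within a Block

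Rescale by

$$
(m,v,q)=s(\hat m,\hat v,\hat q),\qquad \gamma=\sqrt s\,\hat\gamma,\qquad(\alpha,\beta)=\sqrt{s/T}\,(\hat\alpha,\hat\beta).
$$

Put $k=\mathbb E\phi'^4$ and $\varpi=(1+\tau)\kappa\hat q^\tau$.

**Lemma 7.** *There is a bounded, continuous, positive function $j$ on $[0,\infty)$, depending only on $\phi$, with the following property. Uniformly for bounded rescaled variables, $v^+=M(v)+o(p)$ and*

$$
\begin{aligned}
T(\hat\alpha^+-\hat\alpha)&=1-(\tfrac12+\varpi)\hat\alpha+o(1),\\
T(\hat\gamma^+-\hat\gamma)&=-\varpi\hat\gamma+o(1),\\
T(\hat\beta^+-\hat\beta)&=-\varpi\hat\beta+j(\hat q)\hat\alpha\hat\gamma+o(1),\\
T(\hat q^+-\hat q)&=\tfrac12\hat p-\kappa\hat q^{1+\tau}+\tfrac k2(\hat\alpha^2+\hat\beta^2)+o(1),\\
T(\hat m^+-\hat m)&=\hat p-\kappa\hat m^{1+\tau}+2k\hat\beta^2+o(1).
\end{aligned}
$$

*Proof.* Write $\phi(z)=\phi(G)+\phi'(G)\chi+\mathcal E$, and let $\tilde O$ hide powers of $\log T$. Outside an event of probability smaller than any power of $1/T$,

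$$
|G-U|\le C\sqrt s\log T,\qquad|\chi|\le\bar\chi:=C\sqrt{s/T}\log^2T .
$$

In that case $|\mathcal E|\le C\bar\chi^2$ unless $G$ lies within $\bar\chi$ of a kink. This exception has probability $O(\bar\chi)$, and on it $|\mathcal E|\le C\bar\chi$. Therefore

$$
\mathbb E|\mathcal E|=\tilde O(s/T),\qquad\mathbb E\mathcal E^2=\tilde O\big((s/T)^{3/2}\big). \tag{15}
$$

These bounds persist after multiplication by fixed powers of the standard Gaussians involved.

Given the forward Gaussians, $\chi$ is centred. Hence $n^2=1+\tilde O(s/T)$, and so $\sqrt\rho/n=1+o(1/T)$.

*Overlaps.* Gaussian integration by parts in $H$ gives

$$
\begin{aligned}
\mathbb E[\phi(z)\phi'(U)H]&=\gamma F'(1-q)+\tilde O(s/T),\\
\mathbb E[\phi(z)A]&=\alpha\sqrt{1-1/T}\,F'(1-q)+\mathbb E[\mathcal EA],\\
\mathbb E[\phi(z)B]&=\beta F'(1-q)+\alpha\gamma T^{-1/2}\,\mathbb E[\phi''(G)\psi(U)]+\mathbb E[\mathcal EB].
\end{aligned}
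$$

Here $\phi''$ includes point masses at the kinks.

The last two remainders are $\tilde O(T^{-3})=o(\epsilon)$. In the kinked class this follows from (15). In the smooth class $\mathcal E=\frac12\phi''(G)\chi^2+O(|\chi|^3)$, and the quadratic term contributes nothing because it is even in $(A,B)$.

It remains to identify $j(\hat q)=\lim\sqrt{sT}\,\mathbb E[\phi''(G)\psi(U)]$. In the smooth class $sT=1$, so $j=(\mathbb E\phi''^2)^{1/2}$.

In the kinked class $sT=1/T$, and only the point mass at $u_0$ survives. Given $G=u_0$, the variable $T(U-u_0)$ is Gaussian with mean $O(1/T)$ and variance $2\hat q(1+o(1))$. Let $J$ be the jump of $\phi'$ at $u_0$, and let $\varphi$ be the density of a standard Gaussian $Z$. Then

$$
j(\hat q)=|J|\sqrt{\varphi(u_0)/2}\;\mathbb P(2\hat qZ^2\le1).
$$

By (2), $F'(1-q)=1-(\varpi+o(1))/T$. The first three recursions follow.

*Distances.* Let $z_i=G_i+\alpha_ia+\beta_ib$, for $i=1,2$, be preactivations of passes or $U$ itself. Expand $\mathbb E(\phi(z_1)-\phi(z_2))^2$ as above.

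The cross term between the zeroth and first orders vanishes by centring. All terms containing a remainder are $o(s/T)$, by (15) and $|G_1-G_2|=\tilde O(\sqrt s)$. In the first-order term we may replace $\phi'(G_i)$ by $\phi'(U)$ and $a$ by $\phi'(U)A$, since these differences tend to zero in $L^2$. Thus

$$
\mathbb E(\phi(z_1)-\phi(z_2))^2=2-2F(\mathbb EG_1G_2)+k\big[(\alpha_1-\alpha_2)^2+(\beta_1-\beta_2)^2\big]+o(s/T).
$$

For two passes, the next decorrelation is $p$ plus $\rho/(2n^2)$ times this quantity. The bracket equals $4\beta^2$ for different inputs and $0$ for equal inputs. This gives $m^+$ and $v^+$. The identity

$$
q^+=1-\sqrt\rho+\sqrt\rho\,\frac{\mathbb E(\phi(z)-\phi(U))^2-(n-1)^2}{2n}
$$

gives the remaining recursion. ∎

### D.4 Proof of Theorem 2 and the Construction in Theorem 3

Concavity gives $M(2m^*)\le2m^*-p$. The bound $v\le2m^*$ is therefore preserved by every undisplaced layer and by every layer to which Lemma 7 applies.

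By (13) and (14), a block starts with

$$
\hat q\le\delta+o(1),\qquad \hat\alpha,\hat\beta=o(1),\qquad \tfrac12\sqrt\delta\le\hat\gamma\le\sqrt\delta .
$$

Sum the recursions of Lemma 7 in the order listed, discarding the damping terms. Over at most $T$ layers this gives

$$
|\hat\alpha|\le2,\qquad|\hat\gamma|\le2\sqrt\delta,\qquad|\hat\beta|\le C\sqrt\delta,\qquad\hat q\le C,\qquad\hat m\le C\delta,
$$

with $C$ independent of $\delta$. By induction on the layer, these bounds justify using the lemma throughout the block.

They also imply $\varpi\le C$ and $j(\hat q)\ge c$, so the damping costs only a constant factor. After $tT$ layers,

$$
\hat\alpha\ge ct-o(1),\qquad\hat\gamma\ge c\sqrt\delta,\qquad\hat\beta\ge ct^2\sqrt\delta-o(1).
$$

The last recursion now yields

$$
\hat m\ge\delta+ct^5\delta-C\delta^{1+\tau}-o(1).
$$

Fix $\delta$ small enough, and then take $p$ small. Throughout the block $\hat m\ge0.9\delta$, and at its end $\hat m>\delta$.

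The network starts with $m=1$ and $v=p$. Leave the layers undisplaced until $m$ first falls to $\delta s$ or below. This happens because $m^*<\delta s$. At that layer $m\ge M(\delta s)$, so (13) holds. Insert a block and repeat.

If fewer than $T$ layers remain when a block is due, leave them undisplaced. They lower $\hat m$ by at most $C\delta^{1+\tau}$. Every layer then satisfies

$$
m\ge7m^*,\qquad v\le2m^* .
$$

Each layer thus resolves the inputs with high probability. By Lemma 4, its signal tends to $2(m-v)\ge10m^*$. This proves Theorem 2.

For Theorem 3, stop inserting blocks after $\lfloor R^2/(4T\epsilon^2)\rfloor$ of them, which respects the budget. The initial undisplaced run lasts at least $c\xi$ layers, since by (2) it takes that long to reduce $m$ from $2\delta s$ to $\delta s$. The number of resolved layers is therefore at least

$$
\min\Big\{L,\ c\xi+T\Big\lfloor\frac{R^2}{4T\epsilon^2}\Big\rfloor\Big\}\ \ge\ \min\big\{L,\ c'(\xi+R^2\xi^2/p)\big\}.\qquad∎
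$$
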